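# How Much Do Independent Objectives Help in Best Group Identification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear best group identification, a learner seeks the best of $N$ groups of $K$ arms, where a group is scored by a weighted sum of its best mean rewards in $D$ objectives. The known upper bound grows with $D$. We ask whether objectives with independent noise can instead reduce the worst-case number of pulls. For standard Gaussian noise, equal weights, and small $\epsilon,\delta$ with $\delta\le K^{-K}$, we prove that for every $D$ the minimax expected sample complexity is

$$
\Theta\left(\frac{NK}{\epsilon^2}\left[\frac{\log(1/\delta)}{D}+\frac{\log K\,\log^2\min\{s,K\}}{s}\right]\right),\qquad s=2+\log_K\left(1+\frac{D}{\log(1/\delta)}\right).
$$

The cost first falls like $1/D$, then stalls, and finally falls like $1/\log D$. For larger $\delta$, the upper bound still holds and is optimal up to a power of $\log K$. The algorithm spreads its pulls by a Zipf law over a random ranking of the arms, and checks from the data that the ranking was good enough.

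## 1 Introduction

In a multi-objective bandit, one pull returns a reward for each of several objectives [1]. An additional objective adds unknown means, but it also adds information to every pull. Either effect may dominate in pure exploration.

Shahverdikondori, Badri and Kiyavash [2] introduced *linear best group identification* (LBGI). Each group has an *efficiency vector*, which lists its largest mean in each objective, and groups are compared through a weighted sum of this vector. Their upper bound carries a factor $D^2$. Their lower bounds use noise that is identical across objectives, while their experiments use independent Gaussian noise. We ask what this independence is worth.

For example, consider a portfolio of $K$ models that is scored on $D$ tasks by its best model for each task. With $K=1$, averaging over tasks divides the variance, and hence the cost, by $D$. With $K\ge2$, each task also contributes a selection bias, which averaging does not remove. The usual remedy is to concentrate samples on promising arms. Here, however, different tasks may favor different arms, and all tasks share one allocation of pulls.

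### 1.1 Contributions

- We propose Certified Zipf Sampling (CZS) and bound its expected sample complexity for arbitrary weights. Empirical maxima need order $\epsilon^{-2}\log K$ pulls per arm, however large $D$ is. CZS improves on this by a factor that tends to infinity with $D$.
- For equal weights and $\delta\le K^{-K}$, we prove a lower bound for all adaptive algorithms that matches up to a universal constant. This determines the dependence on $N,K,D,\epsilon$ and $\delta$ simultaneously.
- For every $\delta$ below a universal constant, we prove a lower bound that matches up to $O(\log^6K)$.

**Paper Outline.** Section 2 defines the problem, and Section 3 gives the algorithm and the bounds. Appendix A discusses related work. Appendices B and C contain the proofs.

## 2 Problem Setup

There are $N\ge2$ groups of $K\ge2$ arms. A pull of arm $(i,j)$ returns an independent sample of $\mathcal N(\boldsymbol\mu_{i,j},I_D)$, where $\boldsymbol\mu_{i,j}\in[0,1]^D$. The weights $w^d\ge0$ are known and sum to one. The efficiency vector and the value of group $i$ are

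$$
R_i^d=\max_{j\in[K]}\mu_{i,j}^d,\qquad V_i=\sum_dw^dR_i^d .
$$

An algorithm pulls arms adaptively, possibly at random, stops at time $\tau$, and recommends a group $\hat i$.

**Definition 2.1 (Minimax Sample Complexity).** An algorithm is $(\epsilon,\delta)$-PAC if $\mathbb P_{\boldsymbol\mu}(V_{\hat i}<\max_iV_i-\epsilon)\le\delta$ for every $\boldsymbol\mu$. We write $T^*$ for the infimum of $\sup_{\boldsymbol\mu}\mathbb E_{\boldsymbol\mu}[\tau]$ over such algorithms.

Throughout, $\delta\le1/e$ and

$$
\ell=\log\frac1\delta,\qquad D_{\mathbf w}=\|\mathbf w\|_2^{-2},\qquad s=2+\log_K\Big(1+\frac{D_{\mathbf w}}{\ell}\Big),
$$

$$
\kappa=\log\min\{s,K\},\qquad \Phi=\frac{\ell}{D_{\mathbf w}}+\frac{\kappa^2\log K}{s}.
$$

Equal weights give $D_{\mathbf w}=D$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 3 Linear Best Group Identification with Independent Objectives

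### 3.1 Failure of the Plug-In Approach

Pull each arm $n$ times and substitute the empirical means into $V_i$. The bias lies in $[0,\sqrt{2\log K/n}]$. By Gaussian concentration, the fluctuations are sub-Gaussian with variance proxy $1/(nD_{\mathbf w})$. Therefore

$$
n=\big\lceil C\epsilon^{-2}(\log K+\ell/D_{\mathbf w})\big\rceil \tag{1}
$$

gives error at most $\epsilon$ with probability $1-\delta$. When all arms of a group are tied, the bias has order $\sqrt{\log K/n}$ for every $D$. When one arm is far ahead, it is negligible. So it cannot be removed by subtracting a constant.

### 3.2 Certified Zipf Sampling Algorithm

We first estimate the value of one group, and drop the index $i$. The universal constants $c_0\le1$, $C_0\in\mathbb N$ and $C_2$ are fixed in Appendix B. Put

$$
b=c_0s,\qquad \epsilon_0=\epsilon/(5C_2+3),\qquad x_j^d=\mu_j^d/\epsilon_0 .
$$

To *observe arm $j$ with variance $v$* is to average $\lceil1/(v\epsilon_0^2)\rceil$ fresh pulls, rescale, and add Gaussian noise so that the result has law $\mathcal N(\mathbf x_j,vI_D)$.

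**Random Chains.** A *chain of depth $n$* is a sequence $[K]=A_0\supseteq\dots\supseteq A_n$, in which each arm survives each step independently with probability $1/2$. If $2^n\ge2K$, we condition on $A_n=\emptyset$, an event of probability at least $1/2$.

For an integer $a\ge2$ and $y\in\{0,1\}^K$, let

$$
\theta_k=2^k\sum_{j\in A_k}y_j,\qquad f(z)=\Big(\frac{\sin\sqrt{az}}{\sqrt{az}}\Big)^6,\qquad m_k=C_0a2^k .
$$

The function $f$ is entire, and $f(\theta_0)$ approximates $\mathbf 1\{y=0\}$. Expanding it successively around $\theta_1,\dots,\theta_n$ gives

$$
q(y)=\sum_{\substack{0\le i_k<m_k\\ k=0,\dots,n-1}}f^{(i_0+\dots+i_{n-1})}(\theta_n)\prod_{k<n}\frac{(\theta_k-\theta_{k+1})^{i_k}}{i_k!}. \tag{2}
$$

Arms that leave the chain early enter $q$ with low degree, so they will need few pulls.

We use scales $r=1,\dots,\bar r$, where $\bar r=\lceil\log_2b\rceil$. Scale $r$ has its own independent chain. Its depth and variances are

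$$
n_r=\Big\lfloor\log_2\max\big\{1,\min\{4^{-r}b,4K\}\big\}\Big\rfloor,\qquad v_{r,k}=\frac{4^rb}{2^k\kappa\log K}.
$$

Let $q_r$ be (2) for this chain, with $a=2^r$. Arms in $A_k\setminus A_{k+1}$ are observed with variance $v_{r,k}$, and arms in $A_{n_r}$ with variance $16^r/\log K$. Thus the number of pulls is roughly inversely proportional to the rank of an arm.

**Smoothing.** Fix an objective and drop the index $d$. Let $p=\lceil\log K\rceil+2$ and $Z=Z'+Z''$, where $Z'$ has density proportional to $(\sin z/z)^{2p}$ and $Z''\sim\mathcal N(0,1/\log K)$ is independent of $Z'$. With independent copies $Z_{r,j}$ of $Z$, define

$$
y^r_j(u)=\mathbf 1\{x_j+4^rZ_{r,j}>u+32^r\}.
$$

For $j\in A_{n_r}$, we simulate this bit exactly by adding $4^rZ'$ to the observation.

The characteristic function $\varphi_r$ of $4^rZ$ vanishes outside $[-\sigma_r,\sigma_r]$, where $\sigma_r=2p4^{-r}$. For $j\in A_k\setminus A_{k+1}$ with observation $X_j$, Fourier inversion shows that

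$$
\hat y_j^r(u)=\frac12+\frac1\pi\int_0^{\sigma_r}\varphi_r(\xi)\,e^{v_{r,k}\xi^2/2}\,\frac{\sin\big(\xi(X_j-u-32^r)\big)}{\xi}\,d\xi \tag{3}
$$

has mean $\mathbb E\,y^r_j(u)$.

**Certificate.** Write $|y|=\sum_jy_j$ and set

$$
Q(u)=\prod_rq_r(y^r(u))^2,\qquad \Gamma(u)=Q(u)\sum_r|y^r(u)| .
$$

To estimate $q_r^2$ or $|y^r|q_r^2$, insert the simulated bits, reduce the remaining polynomial to multilinear form using $y_j^2=y_j$, and insert (3). Combining scales gives estimates $\hat Q(u)$ and $\hat\Gamma(u)$. They are unbiased given the chains, because the observations are independent across arms and scales.

With a pilot estimate $\hat R^d$ of $\max_jx_j^d$, define

$$
Y=\sum_dw^d\Big(\hat R^d+b-\int_{\hat R^d-b}^{\hat R^d+b}\hat Q^d(u)\,du\Big),\qquad G=\sum_dw^d\int_{\hat R^d-b}^{\hat R^d+b}\hat\Gamma^d(u)\,du. \tag{4}
$$

All objectives share the chains. All other randomness is independent across objectives. The statistic $Y$ estimates $V/\epsilon_0$, and $G$ estimates a bound on the bias caused by the chains that were drawn.

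> **Algorithm 1: CZS estimate of one group's value**
>
> 1. **Input.** A group, $\mathbf w$, $\epsilon$, $\delta$.
> 2. If $b<2$, return the plug-in estimate with sample size (1).
> 3. Observe every arm with variance $b/\log K$. Let $\hat R^d$ be the largest observation in objective $d$.
> 4. For each scale, draw a fresh chain and observe the arms with the variances above.
> 5. Compute (4). If $G>4C_2+1$, discard the data and return to line 3.
> 6. **Output.** $\epsilon_0Y$.

**Group Elimination.** CZS uses Algorithm 1 inside median elimination [3]. In round $t$, it estimates each active group with parameters $(\epsilon/(4t^2),\,4^{-t}\delta)$ and keeps the better half, rounded up. It stops when one group remains.

**Theorem 3.1 (Correctness and Upper Bound for CZS).** *For all $N,K,D,\mathbf w,\delta$ and all $\epsilon\le1/s$, CZS is $(\epsilon,\delta)$-PAC, and for every $\boldsymbol\mu$,*

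$$
\mathbb E_{\boldsymbol\mu}[\tau]\le C\,\frac{NK}{\epsilon^2}\,\Phi .
$$

### 3.3 Lower Bound

**Theorem 3.2 (Minimax Lower Bound).** *Let the weights be equal, $\delta\le c$, and $\epsilon\le c/\log^3(KD)$.*

*(a) We have*

$$
T^*\ge c\,\frac{NK}{\epsilon^2}\Big(\frac{\ell}{D}+\frac1{s\log^3K}\Big).
$$

*(b) If $\delta\le K^{-K}$, or if $\min\{D,\ell\}\ge K$, then*

$$
T^*\ge c\,\frac{NK}{\epsilon^2}\,\Phi .
$$

For $\delta\le K^{-K}$, the two theorems give four regimes.

| Number of objectives | Order of $\epsilon^2T^*/(NK)$ |
|---|---|
| $D\le\ell/\log K$ | $\ell/D$ |
| $\ell/\log K\le D\le\ell K^{O(1)}$ | $\log K$ |
| $D=\ell K^{\alpha}$ with $2\le \alpha\le K$ | $\log K\cdot(\log^2\alpha)/\alpha$ |
| $D\ge\ell K^K$ | $\log^4K/\log(D/\ell)$ |

**Remark 3.3.** The proof of (b) explains the allocation. Sort the arms by their number of pulls, and let $\lambda^{(k)}$ be the precision obtained at rank $p_kK$, for about $\kappa$ geometrically spaced fractions $p_k$. The cost per arm is at least of order $\sum_kp_k\lambda^{(k)}$. The allocation is fooled once $\sum_k1/(p_k\lambda^{(k)})$ exceeds $Cs/\log K$. Cauchy–Schwarz then gives the factor $\kappa^2$, with equality for the Zipf profile $\lambda^{(k)}\propto1/p_k$.

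## 4 Conclusion

Independent objectives reduce the worst-case cost of LBGI, but the full factor $D$ is available only for $D\lesssim\log(1/\delta)/\log K$ in the high-confidence regime. After that, the plug-in approach is optimal until $D/\log(1/\delta)$ is superpolynomial in $K$. The improvement of CZS therefore concerns very large $D$, and we make no claim about its running time or practical performance.

Two questions remain open. We have not determined the sharp dependence on $K$ when $\log(1/\delta)$ is much smaller than $K$. Our estimator also uses the Gaussian noise law, so it does not cover all the sub-Gaussian rewards allowed in [2].

## A Discussion on Related Work

**Pure Exploration in Multi-Objective Bandits.** The bounds of [2] depend on gaps and allow any dependence between objectives. Ours are minimax and use independence. Xue et al. [4] show that independent objectives can shorten the characteristic time of ungrouped best-arm identification by a factor of up to $D$. That result concerns $\delta\to0$ and is the analogue of our term $\ell/D$. The second term of $\Phi$ does not appear in that limit.

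Few-for-many identification [5] also involves coordinatewise maxima, but scores a set of arms by its worst objective. In linear contextual bandits, [6] shows that the optimal value can be estimated with fewer samples than a good policy requires.

**Nonsmooth Functionals.** The closest statistical results are [7, 8]. Cai and Low prove that estimating $D^{-1}\sum_d|x^d|$ from $\mathcal N(\mathbf x,I_D)$ has minimax squared risk of order $1/\log D$. This is essentially our estimation problem for $K=2$ with a fixed allocation. The rate $1/\log D$, unbiased estimation of a smooth approximation, and moment-matched priors all come from this line of work. Our contribution is the dependence on $K$ and $\delta$ under a shared adaptive allocation.

**Techniques.** Formula (3) is a deconvolution estimator [9]. Nested random subsets are used in probabilistic polynomials for OR [10]. The inequalities $(1-|y|)q^2\le\mathbf 1\{y=0\}\le q^2$ come from Selberg's sieve [11]. Our lower bound combines an inner and an outer signed measure, in the spirit of dual block composition [12], and uses complex parameters, as do lower bounds for population recovery [13]. The Cauchy–Schwarz allocation is familiar from multilevel Monte Carlo [14]. Successive Rejects [15] also uses a harmonic allocation, but ranks the arms by their rewards.

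## B Proof of Theorem 3.1

**Lemma B.1.** *If $C_0\ge100$ is large enough, then $q(0)=1$ and $\mathbb E\big[|y|\,q(y)^2\big]\le8a^{-6}$ for every $y$. In particular, $\mathbb E[q(y)^2]\le1$.*

*Proof.* The first claim holds because $f(0)=1$. For the second, it suffices to prove the bound $4a^{-6}$ for the unconditioned chain.

Let $t=|y|=\theta_0\ge1$, and let $q^{[k]}$ be (2) with $n$ replaced by $k$. Then $\sqrt t\,|q^{[0]}|=\sqrt t\,f(t)\le a^{-3}$.

We obtain $q^{[k+1]}$ from $q^{[k]}$ by replacing each derivative of $f$ at $\theta_k$ by its Taylor polynomial at $\theta_{k+1}$. Put $S=\sum_{l\le k}|\theta_l-\theta_{l+1}|$. Taylor's theorem, the multinomial theorem, and Cauchy's estimate on circles of radius $2S$ give

$$
|q^{[k]}-q^{[k+1]}|\le\sum_{m\ge m_k}\frac{S^m}{m!}\sup_{|\xi-t|\le S}|f^{(m)}(\xi)|\le2^{1-m_k}\sup_{|z-t|\le3S}|f(z)| .
$$

Let $U=\min\{S/\sqrt t,\sqrt S\}$, and choose $\operatorname{Re}\sqrt z\ge0$. Since $|\sqrt z+\sqrt t|\ge\max\{\sqrt t,|\sqrt z-\sqrt t|\}$, the condition $|z-t|\le3S$ implies $|\sqrt z-\sqrt t|\le3U$. Both $|\sin v|$ and $|\sin v/v|$ are at most $e^{|\operatorname{Im}v|}$. Hence

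$$
\sqrt t\,|f(z)|\le(|\sqrt z|+3U)|f(z)|\le(1+3U)e^{18\sqrt aU}\le e^{21\sqrt aU}.
$$

The difference $\theta_l-\theta_{l+1}$ is a sum of $t$ independent centered variables, each bounded by $2^l$ and of variance $2^l$. For $h\ge1$, the inequalities of Bernstein and Minkowski give

$$
\|S\|_{L^h}\le C\big(\sqrt{ht2^k}+h2^k\big).
$$

As a function of $S$, $U$ is increasing and subadditive. Markov's inequality therefore gives $\mathbb P(U>C\sqrt{h2^k})\le e^{-h}$, and so $\mathbb E\,e^{42\sqrt aU}\le e^{Ca2^k}$. For large $C_0$,

$$
\sqrt t\,\|q\|_{L^2}\le a^{-3}+\sum_{k\ge0}2^{1-C_0a2^k}e^{Ca2^k}\le2a^{-3}.\qquad\square
$$

In the next two lemmas, $b\ge2$, and the constants do not depend on $c_0$.

**Lemma B.2.** *Given the chains, $Y$ and $G$ are sub-Gaussian with variance proxy $K^{C_1b}/D_{\mathbf w}$.*

*Proof.* Fix a scale $r$. Without the exponential factor, (3) is a probability. Thus

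$$
|\hat y^r_j|\le1+\frac1\pi\int_0^{\sigma_r}\frac{e^{v_{r,k}\xi^2/2}-1}{\xi}\,d\xi\le B_k:=e^{v_{r,k}\sigma_r^2/2}.
$$

Fix the simulated bits. For a polynomial in the other bits, let $\|\cdot\|_*$ be the value obtained by taking absolute values of its coefficients and setting each variable of $A_k\setminus A_{k+1}$ to $B_k$. This norm is submultiplicative and does not increase under multilinear reduction. It therefore bounds the corresponding estimate.

Since $B_k$ decreases in $k$, we have $\|\theta_k-\theta_{k+1}\|_*\le K2^kB_k$. Cauchy's estimate with radius $m^2/(36a)$ gives $|f^{(m)}|\le(100a)^m$ on $[0,\infty)$. Consequently,

$$
\|q_r\|_*\le\prod_{k<n_r}\sum_{i<m_k}\frac{(100a2^kKB_k)^i}{i!}\le\prod_{k<n_r}(eKB_k)^{m_k}\le K^{C2^{-r}b}.
$$

The last step uses

$$
\sum_{k<n_r}m_k\le C_02^{-r}b,\qquad m_k\log B_k\le\frac{C2^{-r}b\log K}{\kappa},\qquad n_r\le C\kappa .
$$

If $n_r\ge1$, the polynomial $|y|$ has norm at most $KB_0$, which obeys the same bound. If $n_r=0$, then $|y|q_r^2\le1$ directly. Multiplying over scales, each integral in (4) is bounded by $2b\bar rK^{Cb}\le K^{C'b}$.

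By Gaussian concentration, $\hat R^d$ has variance proxy $b/\log K$. The summands of (4) are independent given the chains, which proves the lemma. $\square$

**Lemma B.3.** *Let $\bar Y,\bar G$ be the means of $Y,G$ given the chains. For every realization of the chains, $\bar G\ge0$ and $|\bar Y-V/\epsilon_0|\le C_2+\bar G$. Moreover, $\mathbb E\,\bar G\le C_2$.*

*Proof.* It suffices to treat one objective. The normalizing constant of $Z'$ is at least $2(\sin1)^{2p}$, so

$$
\mathbb E[Z'^2;\,|Z'|>2]\le8(2\sin1)^{-2p}\le8/K .
$$

Together with the usual bound for Gaussian maxima, this gives $\mathbb E\max_jZ_{r,j}^2\le C$. Put

$$
M=\max_jx_j,\qquad M_r=\max_j(x_j+4^rZ_{r,j})-32^r,\qquad \tilde M=\max_rM_r .
$$

Using $(z-h)_+\le z^2/h$ for $h>0$, we obtain

$$
\mathbb E|\tilde M-M|\le\mathbb E|M_1-M|+\sum_r\frac{C16^r}{32^r}\le C,\qquad \mathbb E\big(|\hat R-M|-b\big)_+\le C .
$$

All bits at threshold $u$ vanish exactly when $\tilde M\le u$. Since $q_r(0)=1$,

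$$
0\le Q(u)-\mathbf 1\{\tilde M\le u\}\le\Gamma(u).
$$

Replacing $\hat Q$ in (4) by this indicator gives $\tilde M$ clipped to $[\hat R-b,\hat R+b]$. Its expected distance from $M$ is at most $C$. This proves the first two claims.

For the last claim, fix the pilot and the $Z_{r,j}$, and average over the chains. Suppose that $r$ is the largest scale with $y^r(u)\ne0$. Lemma B.1 and independence of the chains give

$$
\mathbb E\,\Gamma(u)\le8\cdot64^{-r}\Big(1+\sum_{r'}8\cdot64^{-r'}\Big)\le16\cdot64^{-r}.
$$

For $r<\bar r$, such thresholds have total length at most $(M_r-M_{r+1})_+$, whose mean is at most $C32^r$. For $r=\bar r$, the whole integration window has length $2b\le2\cdot2^r$. Hence $\mathbb E\,\bar G\le C\sum_r2^{-r}$. $\square$

**One group.** If $b<2$, then $s$ is bounded, and (1) is at most $C\Phi/\epsilon^2$.

Otherwise $s\ge2/c_0$. Since $D_{\mathbf w}=\ell(K^{s-2}-1)$, a small enough $c_0$ ensures $D_{\mathbf w}\ge8\ell K^{C_1b}$. Call an attempt *bad* if $|Y-\bar Y|>1$ or $|G-\bar G|>1$. By Lemma B.2, this has probability at most $4e^{-4\ell}\le\delta/4$.

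By Lemma B.3, $\bar G\le4C_2$ with probability at least $3/4$. Each attempt is therefore accepted with probability at least $1/2$. The expected number of attempts is at most two, so a bad attempt occurs with probability at most $\delta/2$. An accepted attempt that is not bad has $\bar G\le4C_2+2$, and thus

$$
|\epsilon_0Y-V|\le\epsilon_0(5C_2+3)=\epsilon .
$$

We now count pulls. Either $A_{n_r}$ is conditioned to be empty, or $2^{n_r}\ge4^{-r}b/2$. Also $\mathbb E|A_k|\le2K2^{-k}$. The expected sum of inverse variances in one attempt is therefore at most

$$
\frac{K\log K}{b}+C\sum_r\frac{K(n_r\kappa+1)\log K}{4^rb}\le\frac{CK\kappa^2\log K}{b}.
$$

Rounding adds at most $K(\bar r+1)$ pulls, which is $O(K\Phi/\epsilon^2)$ because $\epsilon\le1/s$. By Wald's identity, Algorithm 1 uses $O(K\Phi/\epsilon^2)$ pulls in expectation.

**All groups.** In round $t$, the best active value can fall by more than $\epsilon/(2t^2)$ only if the best group is misestimated, or at least half of the active groups are. By Markov's inequality, this has probability at most $3\cdot4^{-t}\delta$. Summing over $t$ proves correctness.

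Round $t$ has at most $4N2^{-t}$ groups. Its value of $\ell$ is at most $3t\ell$, and its value of $s$ lies between $\max\{2,s-\log_2(3t)\}$ and $s$. Its value of $\Phi$ is therefore at most $3t\Phi$. The total expected cost is at most $CNK\Phi\epsilon^{-2}\sum_tt^52^{-t}$. $\blacksquare$

## C Proof of Theorem 3.2

We write $\|\cdot\|$ for the total variation norm of a signed or complex measure. For $\lambda\in(0,\infty)^K$, let $\mathcal N_\lambda$ be the centered Gaussian law with independent coordinates of variances $1/\lambda_j$. We will use

$$
DK^{-s}=K^{-2}\frac{D\ell}{D+\ell}\le K^{-2}\min\{D,\ell\}. \tag{5}
$$

### C.1 Reduction to Fixed Allocations

**Lemma C.1.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $B>0$, $H\ge1$ and $\rho,\zeta\in(0,1]$. Let $\lambda$ be a random vector in $(0,\infty)^K$ with finite support. Let $P_0$, and $P_\lambda$ for each value of $\lambda$, be laws on $\mathbb R^K$ under which $x_K=0$. Suppose that:*

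1. *Every $\lambda'\ge0$ with $\sum_j\lambda'_j\le B$ satisfies $\lambda'\le\lambda$ with probability at least $\rho$.*
2. *$P_\lambda\ge P_0/2$ and $\mathbb E_{P_\lambda}\min\{1,\max_jx_j\}\ge\mathbb E_{P_0}\max_jx_j+\gamma$.*
3. *$\|(P_\lambda-P_0)*\mathcal N_\lambda\|\le\zeta$, and both laws give $\{\|x\|_\infty>H\}$ probability at most $\zeta$.*
4. *$1+\log(1/\rho)+D\zeta\le c_\gamma\min\{D,\ell\}$.*

*Then $T^*\ge\gamma^2NB/(128\epsilon^2)$ whenever $\epsilon\le\gamma/(8H)$.*

*Proof.* Put $v_0=\mathbb E_{P_0}\max_jx_j\le1-\gamma$. Clip all coordinates to $[-H,H]$. This preserves condition 2 and leaves the distance in condition 3 at most $5\zeta$. Use the means $1/2+4\epsilon x/\gamma$, and measure values in units of $x$. One pull then contributes precision (inverse variance) $16\epsilon^2/\gamma^2$.

Draw each group independently from $P_0^{\otimes D}$, conditioned on having value at most $v_0+\gamma/4$. By Markov's inequality, the conditioning event has probability at least $\gamma/4$.

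Suppose that a PAC algorithm has worst-case expected cost $T\le\gamma^2NB/(128\epsilon^2)$. At least $N/2$ groups are recommended with probability at most $1/2$. One of them, say $i$, receives at most $2T/N$ pulls in expectation. With probability at least $1/4$, group $i$ is not recommended and receives total precision at most $B$.

By condition 1, there is a fixed $\lambda$ for which the following event $E$ has probability at least $\rho/4$: the algorithm stops, $\hat i\ne i$, and each arm $(i,j)$ has received precision at most $\lambda_j$. If we remove the conditioning on group $i$, the probability of $E$ is still at least $\rho\gamma/16$.

By sufficiency, the samples of group $i$ that determine $E$ can be generated from one observation per objective with noise $\mathcal N_\lambda$. Let $F_0=P_0*\mathcal N_\lambda$ and $F_1=P_\lambda*\mathcal N_\lambda$. Since $|dF_0/dF_1-1|\le1$, we have $\int(dF_0/dF_1)^2dF_1\le1+5\zeta$. When group $i$ is drawn from $P_\lambda^{\otimes D}$ instead, Cauchy–Schwarz gives

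$$
\mathbb P(E)\ge(\rho\gamma/16)^2e^{-5D\zeta}.
$$

Under this prior, Hoeffding's inequality shows that group $i$ has value above $v_0+\gamma/2$, except with probability $e^{-\gamma^2D/2}$. Every other recommendation is then an error. So $\mathbb P(E)\le e^{-\ell}+e^{-\gamma^2D/2}$. For small $c_\gamma$, these two bounds contradict condition 4. $\square$

### C.2 Hiding One Large Mean

Call a coordinate equal to $1$ a *spike*, and let $\delta_{\{1\}}$ be the point mass at $1$.

**Lemma C.2.** *Let $m\ge1$ be an integer, $L\ge1$, and $\sigma=m/(3e^3L)$. There are a law $\pi$ with no atom at $1$, a number $1\le W\le Ce^{2m/\sqrt L}$, and a function $g$ with $|g|\le1$ and $\int g\,d\pi=0$, such that $\nu=\delta_{\{1\}}+(Wg-1)\pi$ satisfies, for all $v,z>0$,*

$$
\|\nu*\mathcal N(0,v)\|\le CWe^{-c\sigma^2v},\qquad \int x_+\,d\pi\le CLe^{-m},\qquad \pi\Big(|x|>L+\frac z\sigma\Big)\le Ce^{-\sqrt z}.
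$$

*Proof.* Lagrange interpolation at the $m+1$ Chebyshev extrema of $[-L,0]$ gives an atomic signed measure $\alpha_0$ with $\int P\,d\alpha_0=P(1)$ for all polynomials of degree at most $m$. Its weights alternate in sign. Thus, with $\mathsf T_m$ the Chebyshev polynomial,

$$
1\le\|\alpha_0\|=\mathsf T_m(1+2/L)\le e^{2m/\sqrt L}.
$$

Fix a real even function $\phi$ such that $\hat\phi=1$ on $[-1,1]$, $\hat\phi=0$ outside $[-3,3]$, and $\int_{|x|>z}|\phi|\le Ce^{-\sqrt z}$. An even cutoff $\hat\phi$ of Gevrey order $3/2$ has these properties. Put $\phi_\sigma(x)=\sigma\phi(\sigma x)$ and $\alpha_1=(\delta_{\{1\}}-\alpha_0)*\phi_\sigma$.

Bernstein's inequality gives $\|\phi_\sigma^{(m)}\|_1\le(3\sigma)^m\|\phi\|_1$. By Taylor's theorem and the vanishing moments of $\delta_{\{1\}}-\alpha_0$,

$$
\|\alpha_1\|\le2\|\alpha_0\|\,\|\phi\|_1\frac{(3\sigma L)^m}{m!}\le C\|\alpha_0\|e^{-2m}.
$$

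Let $\alpha=\alpha_0+\alpha_1$, which has mass one. Its two parts are mutually singular. Define

$$
\pi=|\alpha|/\|\alpha\|,\qquad W=1+\|\alpha\|,\qquad Wg=1-d\alpha/d\pi .
$$

The tail bound follows from that of $\phi$. The bound on $\int x_+d\pi$ follows by Cauchy–Schwarz from $\int x^2d|\alpha_1|\le CL^2\|\alpha_0\|$.

Finally, $\nu=\delta_{\{1\}}-\alpha$ has norm $W$, and $\hat\nu=0$ on $[-\sigma,\sigma]$. Rescale so that $v=1$. We may assume that the rescaled $\sigma$ is at least one. Then $\nu*\mathcal N(0,1)=\nu*k$, where $\hat k(\xi)=e^{-\xi^2/2}(1-\hat\phi(3\xi/\sigma))$. This function vanishes for $|\xi|\le\sigma/3$, so $\|k\|_1\le C(\|\hat k\|_2+\|\hat k'\|_2)\le Ce^{-c\sigma^2}$. $\square$

### C.3 Proof of Part (a)

**The first term.** Let all means equal $1/2$, and consider a PAC algorithm with worst-case expected cost $T$. Some arm $(i,j)$ has at most $2T/(NK)$ expected pulls and belongs to a group recommended with probability at most $1/2$. Raise all its means by $2\epsilon$. Then $i$ is the only correct answer, and each pull of this arm has divergence $2D\epsilon^2$.

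By [16, Lemma 1], the expected accumulated divergence is at least the binary divergence between the two probabilities of any event determined at the stopping time. Applying this to $\{\hat i\ne i\}$ gives

$$
\frac{2T}{NK}\cdot2D\epsilon^2\ge\frac\ell2-\log2 .
$$

**The second term.** We may assume that $\min\{D,\ell\}$ exceeds a large constant, because $\delta\le c$ and the first term dominates for bounded $D$.

Apply Lemma C.2 with $m=\lceil C\log K\rceil$ and $L=m^2$. Then $W$ is bounded independently of $m$, so $1/(2W+2)\ge2\gamma$ for a universal $\gamma$. Also $\sigma\ge c/\log K$. Taking the constant in $m$ large gives $K\int x_+d\pi\le\gamma$.

Under $P_0$, let $x_1,\dots,x_{K-1}$ be independent with law $\pi$. Choose $j<K$ uniformly, set $\lambda_j=2B/(K-1)$, and set the other entries of $\lambda$ to $B$. Under $P_\lambda$, change the law of $x_j$ to $\pi+\nu/(2W+2)$. Conditions 1 and 2 of Lemma C.1 hold with $\rho=1/2$.

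Take $\zeta=c_\gamma K^{-s}$. Condition 4 follows from (5). By Lemma C.2, condition 3 holds with

$$
B=\frac{cK\sigma^2}{s\log K},\qquad H=L+\frac{C(s\log K)^2}{\sigma}\le C\log^3(KD).
$$

Lemma C.1 now proves (a). $\square$

### C.4 Proof of Part (b)

For bounded $K$, part (a) suffices. It also suffices if $D<K$ and $\ell\ge K\log K$, since then $\Phi\le2\ell/D$. Assume therefore that $\min\{D,\ell\}\ge K\ge K_0$.

We choose a large universal integer $M_1$ first, and $K_0$ afterwards. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly in the other parameters. Put

$$
\omega=\max\Big\{120M_1,\ \big\lfloor\min\{s,K^{1/10}\}^{1/2}\big\rfloor\Big\},\qquad M_k=4^{k-1}M_1,\qquad p_k=\frac1{2000M_k}.
$$

Let $n$ be the largest integer with $120M_n\le\omega$. Then $\omega^2\le\min\{Cs,K^{1/10}\}$ and $c\kappa\le n\le\log K$.

Divide the first $K'=\omega^2J$ arms into $\omega^2$ fixed *bins* of size $J=\lfloor(K-1)/\omega^2\rfloor$. The remaining coordinates are always zero. Note that $K'\ge K/2$ and $J\ge K^{9/10}/2$.

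Apply Lemma C.2 with $m=\lceil2\log K\rceil$ and $L=10^4$. Then

$$
\sigma\ge c\log K,\qquad W\le K^{1/10},\qquad K\int x_+d\pi=o(1).
$$

**Step 1: Allocations.** Consider all choices of sets $[K']=A_0\supseteq\dots\supseteq A_n$ with $|A_k|=\lfloor p_kK'\rfloor$ for $k\ge1$, and of numbers $\lambda^{(1)}\le\dots\le\lambda^{(n)}$ in $(B/K')\{1,\dots,K'+1\}$, such that

$$
\sum_{k=1}^np_k\lambda^{(k)}\le2B/K' . \tag{6}
$$

Each choice defines a vector $\lambda$, equal to $\lambda^{(k)}$ on $A_{k-1}\setminus A_k$ and to $B$ elsewhere.

One of these vectors dominates any given $\lambda'\ge0$ of sum at most $B$. Indeed, let $A_k$ hold the largest of the first $K'$ entries, and let $\lambda^*(u)$ be the entry of rank $\lfloor uK'\rfloor+1$. The intervals $(p_k/4,p_k]$ are disjoint, so

$$
\frac34\sum_kp_k\lambda^*(p_k)\le\int_0^1\lambda^*(u)\,du\le\frac B{K'}.
$$

Rounding each $\lambda^*(p_k)$ up to a positive multiple of $B/K'$ gives (6). A uniformly random choice therefore satisfies condition 1, with

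$$
\log(1/\rho)\le n\log(K+1)+K\sum_kp_k\log(e/p_k). \tag{7}
$$

Fix one choice, and let $k(j)=\max\{k:j\in A_k\}$.

**Step 2: Measures on a bin.** For a bin $I$ and $t\in[0,1/2]$, let $\Pi_I(t)$ be the following law. Draw the coordinates independently from $\pi$, and with probability $t$ replace a uniformly chosen one by a spike. Let $\Pi(t)=\bigotimes_I\Pi_I(t)$. This law does not depend on the allocation.

Define the cutoff

$$
\chi=\min\Big\{1,\Big(2-J^{-2/3}\max_k\Big|\sum_{j\in I:\,k(j)=k}g(x_j)\Big|\Big)_+\Big\}.
$$

Let $\chi_j$ be the same expression with the term $g(x_j)$ omitted, so that $|\chi-\chi_j|\le J^{-2/3}$. For complex $\theta_0,\dots,\theta_n$ of modulus at most one, put

$$
\Lambda_I(\theta)=\chi\,\pi^{\otimes I}+\frac1J\sum_{j\in I}\theta_{k(j)}\,\nu(dx_j)\otimes\big(\chi_j\,\pi^{\otimes I\setminus\{j\}}\big),\qquad \Lambda(\theta)=\bigotimes_I\Lambda_I(\theta).
$$

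The total mass of $\Lambda(\theta)$ does not depend on $\theta$, because $\nu$ has mass zero.

The spike-free part of $\Lambda_I(\theta)$ has density

$$
\chi+\frac1J\sum_{j\in I}\theta_{k(j)}\chi_j\big(Wg(x_j)-1\big)=\frac\chi J\sum_{j\in I}(1-\theta_{k(j)})+o(\omega^{-2}) \tag{8}
$$

with respect to $\pi^{\otimes I}$, uniformly in $x$. To see this, note that replacing $\chi_j$ by $\chi$ costs at most $2WJ^{-2/3}$. The terms containing $g$ then contribute at most $2W(n+1)J^{-1/3}=O(K^{-1/5}\log K)$.

Suppose that, for all $k$,

$$
|\theta_k|\le t\le\tfrac12,\qquad |1-\theta_k|\le(1-t)(1+4r_k^2),\qquad r_0=0. \tag{9}
$$

Each part of $\Lambda_I(\theta)$ with a spike is then bounded in modulus by the corresponding part of $\Pi_I(t)$. Using (8) for the remaining part and multiplying over bins gives

$$
|\Lambda(\theta)|\le2\exp\Big(4\omega^2\sum_{k=1}^np_kr_k^2\Big)\,\Pi(t). \tag{10}
$$

**Step 3: Complex spike probabilities.** Let $\eta_k$ range over $0$ and the $2M_k+1$ nodes $12i/\omega$, for integers $M_k\le i\le3M_k$. Set $\beta_k(0)=1$. For a nonzero node $z$, set

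$$
\beta_k(z)=-\prod_{z'}\frac{\sinh(-z')}{\sinh(z-z')},
$$

where $z'$ runs over the other nonzero nodes. Lagrange interpolation gives

$$
\sum_{\eta_k}\beta_k(\eta_k)e^{2a\eta_k}=0\quad\text{for all integers }|a|\le M_k. \tag{11}
$$

All nodes are at most $0.3$, so

$$
\sum_{z\ne0}|\beta_k(z)|\le\frac{(3.3M_k)^{2M_k}\,2^{2M_k}}{(2M_k)!}\le e^{5M_k},\qquad\sum_{z\ne0}|\beta_k(z)|e^{-\omega z/2}\le e^{-M_k}. \tag{12}
$$

For $\eta=(\eta_1,\dots,\eta_n)$ and real $u$, let $\beta(\eta)=\prod_k\beta_k(\eta_k)$ and $r_k=\sum_{l\le k}\eta_l$. Define

$$
\theta_k=\frac14\Big[\sin^2(u+\mathrm ir_k)+5\sum_{l>k}\sinh^2\eta_l\Big],\qquad t=\theta_0 .
$$

The geometric growth of $M_k$ gives $r_n\le0.4$ and $r_k\le2\max_{l\le k}\eta_l$. Hence $t\in[0,1/2]$ and

$$
\sinh^2r_k\le5\sum_{l\le k}\sinh^2\eta_l\le5\sinh^2r_k .
$$

Recall that $|\sin(u+\mathrm ir)|^2=\sin^2u+\sinh^2r$ and $|\cos(u+\mathrm ir)|^2=\cos^2u+\sinh^2r$. These identities give $|\theta_k|\le t$ and $|1-\theta_k|\le1-t+\frac32\sinh^2r_k$, so (9) holds.

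Also $r_k^2\le4\sum_{l\le k}\eta_l^2$ and $p_l\eta_l\le36/(2000\omega)$. Therefore

$$
4\omega^2\sum_kp_kr_k^2\le\frac{64}3\omega^2\sum_lp_l\eta_l^2\le\frac{\omega r_n}2 . \tag{13}
$$

**Step 4: The priors.** Write $\langle\cdot\rangle$ for the average over $u\in[0,2\pi]$. Consider the shifted Fejér kernel

$$
h(z)=\sum_{a=\omega}^{3\omega}\Big(1-\frac{|a-2\omega|}\omega\Big)e^{\mathrm iaz}.
$$

We have $\langle|h(u)|\rangle=1$, and $e^{-\mathrm i\omega z}h(z)$ is a polynomial in $e^{\mathrm iz}$. Integral means of a polynomial increase with the radius, so $\langle|h(u+\mathrm ir)|\rangle\le e^{-\omega r}$ for $r\ge0$. Define

$$
\psi=\sum_\eta\beta(\eta)\big\langle h(u+\mathrm ir_n)\Lambda(\theta)\big\rangle,\qquad \bar P=\sum_\eta|\beta(\eta)|e^{\omega r_n/2}\big\langle|h(u+\mathrm ir_n)|\,\Pi(t)\big\rangle .
$$

By (10) and (13), $|\psi|\le2\bar P$. By (12), the mass $Z_0$ of $\bar P$ lies in $[1,\prod_k(1+e^{-M_k})]\subset[1,2]$. The measure $\psi$ has mass zero, since $\langle h(u+\mathrm ir)\rangle=0$. Thus

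$$
P_0=\frac{\bar P}{Z_0},\qquad P_\lambda=P_0-\frac{\operatorname{Re}\psi}{4Z_0}
$$

are probability laws with $P_0/2\le P_\lambda\le3P_0/2$. The law $P_0$ is the same for every allocation.

**Step 5: The values differ.** Let $O$ be the event that there is no spike. Chebyshev's inequality gives $\int(1-\chi)\,d\pi^{\otimes I}\le J^{-1/3}=o(\omega^{-2})$. By (8), the term $\eta=0$ contributes

$$
\big\langle h(u)(1-\tfrac14\sin^2u)^{\omega^2}\big\rangle+o(1)
$$

to $\psi(O)$. The other terms contribute at most $2(Z_0-1)$ in modulus, which tends to zero as $M_1$ grows.

The function $(1-\frac14\sin^2u)^{\omega^2}$ is the characteristic function of a sum $X$ of $\omega^2$ independent steps. Each step equals $2$ or $-2$ with probability $1/16$ each, and $0$ otherwise. The displayed average is therefore at least $\frac12\mathbb P(1.5\le X/\omega\le2.5)$. By the central limit theorem, this bound has a positive limit as $\omega\to\infty$.

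Hence $\operatorname{Re}\psi(O)\ge16\gamma$ for all large $M_1$ and $K_0$, where $\gamma>0$ depends on neither. It follows that

$$
\mathbb E_{P_\lambda}\min\{1,\max_jx_j\}\ge P_\lambda(O^c)\ge P_0(O^c)+2\gamma .
$$

On the other hand, $\mathbb E_{P_0}\max_jx_j\le P_0(O^c)+K\int x_+d\pi\le P_0(O^c)+\gamma$. This proves condition 2.

**Step 6: The observations are close.** Expand the product over bins. This gives

$$
\psi=\sum_Sc_SJ^{-|S|}\,\nu^{\otimes S}\otimes\pi_S,\qquad c_S=\sum_\eta\beta(\eta)\Big\langle h(u+\mathrm ir_n)\prod_{j\in S}\theta_{k(j)}\Big\rangle .
$$

Here $S$ contains at most one arm from each bin, $\pi_S$ is a subprobability measure on the other coordinates, and $|c_S|\le2$.

The integrand is entire and periodic in $u$, so we may replace $u$ by $u-\mathrm ir_n$. The factor $h$ then no longer depends on $\eta$, and $\theta_k$ becomes

$$
\frac14\Big[\sin^2\Big(u-\mathrm i\sum_{l>k}\eta_l\Big)+5\sum_{l>k}\sinh^2\eta_l\Big].
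$$

As a function of $\eta_l$, this is constant if $k\ge l$. If $k<l$, it is a linear combination of $1$, $e^{2\eta_l}$ and $e^{-2\eta_l}$. By (11), $c_S=0$ unless $|S\setminus A_l|>M_l$ for *every* $l=1,\dots,n$.

For such an $S$, we can successively choose disjoint subsets of $S\setminus A_l$ of sizes $M_l-M_{l-1}\ge3M_l/4$, where $M_0=0$. By Cauchy–Schwarz and (6),

$$
\sum_{j\in S}\frac1{\lambda_j}\ge c\sum_{l=1}^n\frac1{p_l\lambda^{(l)}}\ge\frac{cn^2K}B .
$$

Applying Lemma C.2 to each factor $\nu$ and summing over $S$ yields

$$
\|\psi*\mathcal N_\lambda\|\le2(1+CW)^{\omega^2}e^{-c\sigma^2n^2K/B}\le K^{Cs}\exp\Big(-\frac{cK\kappa^2\log^2K}{B}\Big).
$$

Choose $B=c'K\kappa^2\log K/s$ with $c'$ small. The right side is then at most $\zeta:=K^{-s}$. The tail bound of Lemma C.2 gives the rest of condition 3, with $H=C\log^2(KD)$.

Finally, (7) is at most $c_\gamma K/2$ when $M_1$ and then $K_0$ are large. Together with (5) and $\min\{D,\ell\}\ge K$, this gives condition 4. Lemma C.1 yields

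$$
T^*\ge c\,\frac{NK}{\epsilon^2}\cdot\frac{\kappa^2\log K}{s}.
$$

Combining this with the first term of part (a) proves (b). $\blacksquare$
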